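# Convergence of Word Mover's Embedding: Any Dimension, Any Length, Any Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Word Mover's Embedding (WME) represents a document by its transport distances to $R$ short random documents. Its known guarantee gives uniform kernel error $\epsilon$ with about $dL\log(\gamma/\epsilon)/\epsilon^2$ features, where $d$ is the word dimension, $L$ the input length and $\gamma$ the bandwidth parameter. In this paper, we remove all three parameters. If the random documents have at most $D$ words, then $\tilde O(\min\{L,D\}/\epsilon^2)$ features suffice for every sampling distribution, even when the inputs have unbounded length. A lower bound shows that the dependence on $\min\{L,D\}$ is optimal up to a subpolynomial factor. Independent random words escape this lower bound: for the uniform distribution used by WME, $O(\epsilon^{-4}\log^7(2D/\epsilon))$ features suffice whenever $D\le 2^d$.

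## 1 Introduction

Many learning algorithms for text need vectors of fixed length. Word Mover's Distance (WMD) compares two documents by optimally transporting their word vectors (Kusner et al., 2015), but it does not supply such vectors.

Wu et al. (2018b) obtained them from the D2KE construction (Wu et al., 2018a). Their *Word Mover's Embedding* has one coordinate for each of $R$ random documents, and its inner products estimate a positive-definite kernel. Their main theorem concerns documents of at most $L$ words in the unit ball of $\mathbb R^d$. It gives uniform error $\epsilon$ with probability $1-\delta$ once $R$ is of order

$$
\frac{dL}{\epsilon^2}\log\frac{\gamma}{\epsilon}+\frac1{\epsilon^2}\log\frac1\delta. \tag{1}
$$

We know of no later improvement of (1). The bound pays for a net of the whole document space, so it says nothing about inputs of unbounded length. It also ignores two properties of the method: the random documents are short, and their words are independent.

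In this paper, we use both properties. We first show that documents of $D$ words can distinguish only $\exp(\tilde O(D/\epsilon^2))$ types of input at accuracy $\epsilon$, however long the inputs are. This leads to three results.

1. For every distribution of random documents, $\tilde O(K/\epsilon^2)$ features suffice, where $K=\min\{L,D\}$. The hidden factor involves only $\log(2K/\epsilon)$ (Theorem 1).
2. For independent words, the dependence on $D$ becomes polylogarithmic, at the price of $\epsilon^{-4}$. For WME's own distribution this again holds at every bandwidth (Theorem 2).
3. Without independence, $K^{1-o(1)}/\epsilon^2$ features can be necessary (Theorem 3).

## 2 Word Mover's Distance and Word Mover's Embedding

A *document* is a finitely supported probability measure on $\mathbb R^d$, and its *words* are the points of its support. Let $\mathcal X_L$ be the set of documents with at most $L$ words, and $\mathcal X_\infty$ the set of all documents. Weights are arbitrary, and word vectors need not be bounded. We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change from line to line.

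**Word Mover's Distance.** By Kantorovich–Rubinstein duality,

$$
W(x,y):=\min_{\pi}\sum_{u,v}\pi(u,v)|u-v|=\max_{f\ 1\text{-Lipschitz}}\int f\,d(x-y), \tag{2}
$$

where $\pi$ ranges over the couplings of $x$ and $y$.

**Word Mover's Embedding.** Fix $\gamma>0$ and a distribution $p$ on $\mathcal X_D$. The features and the kernel are

$$
\phi_\omega(x)=e^{-\gamma W(x,\omega)},\qquad k(x,y)=\mathbb E_{\omega\sim p}\,\phi_\omega(x)\phi_\omega(y).
$$

Given independent $\omega_1,\dots,\omega_R\sim p$, the embedding is $Z(x)=R^{-1/2}(\phi_{\omega_i}(x))_{i\le R}$. We study

$$
\Delta_R(x,y)=\langle Z(x),Z(y)\rangle-k(x,y),\qquad \|\Delta_R\|_L=\sup_{x,y\in\mathcal X_L}|\Delta_R(x,y)|.
$$

The supremum is measurable because $\mathcal X_L$ is separable and $\Delta_R$ is continuous.

**Distribution $p$.** We say that $p$ has *independent words* if it draws a length $n\le D$ from some law, then draws $n$ independent words from a law $\nu$, and gives each weight $1/n$. Algorithm 1 of Wu et al. (2018b), with frequency weights, is of this form. There $\nu$ is uniform on a cube, and $D$ is called $D_{\max}$.

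## 3 Uniform Convergence via Covering of Features

### 3.1 Covering the Features

Let $\Omega$ be a set of documents. A set $\mathcal E\subset\mathcal X_L$ is an *$(\Omega,\epsilon)$-cover* of $\mathcal X_L$ if every $x\in\mathcal X_L$ has some $x'\in\mathcal E$ with $|\phi_\omega(x)-\phi_\omega(x')|\le\epsilon$ for all $\omega\in\Omega$.

**Lemma 1.** *Let $N\ge2$ and $1/N\le\epsilon\le1$. The following hold for all $d$ and $\gamma$.*

*(a) Suppose that $\Omega\subset\mathcal X_D$ has at most $N^D$ documents, which together use at most $N$ words. Then $\mathcal X_\infty$ has an $(\Omega,\epsilon)$-cover with $\log|\mathcal E|\le CD\,\epsilon^{-2}\log^4N$.*

*(b) Suppose that $\Omega\subset\mathcal X_\infty$ has at most $N$ documents, and $L\le N$. Then $\mathcal X_L$ has an $(\Omega,\epsilon)$-cover with $\log|\mathcal E|\le CL\,\epsilon^{-2}\log N$.*

The proof writes an input as a nearby anchor document plus a mixture of single-word moves. A finite family of dual potentials determines all distances to $\Omega$ up to a small relative error. A single move has a short description in terms of its effect on these potentials, and an online learning argument extends this to mixtures of any size. The bandwidth disappears because a relative error in $W$ gives an additive error in $e^{-\gamma W}$, uniformly in $\gamma$.

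### 3.2 Convergence of WME

Chaining over these covers gives the main result. The proofs are in Appendix A.

**Theorem 1.** *Let $L,D\in\mathbb N\cup\{\infty\}$ with $K=\min\{L,D\}<\infty$. For all $d$, $\gamma$, $R$ and every distribution $p$ on $\mathcal X_D$,*

$$
P\left\{\|\Delta_R\|_L>C\sqrt{\frac KR}\,\log^3(2R)+t\right\}\le e^{-2Rt^2}\qquad(t>0).
$$

*Consequently, for $\epsilon,\delta\in(0,1)$, we have $\|\Delta_R\|_L\le\epsilon$ with probability at least $1-\delta$ whenever*

$$
R\ge C\left(\frac K{\epsilon^2}\log^6\frac{2K}\epsilon+\frac1{\epsilon^2}\log\frac1\delta\right).
$$

For fixed $d$ and $L$ and very small $\epsilon$, the logarithmic factor here exceeds the one in (1). The next bound improves (1) in that regime as well.

**Proposition 1.** *Restrict $x,y$ to frequency-weighted documents $\frac1\ell\sum_{j\le\ell}\delta_{v_j}$ with $\ell\le L$. For all $p$ and $\gamma$, uniform error $\epsilon$ holds with probability at least $1-\delta$ whenever $R\ge C(dL+\log(1/\delta))/\epsilon^2$.*

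### 3.3 Convergence with Independent Words

Longer random documents need larger covers. When their words are independent, however, their features also fluctuate less. The two effects cancel, as we prove in Appendix B.

**Theorem 2.** *Let $p$ have independent words with law $\nu$ and length at most $D<\infty$.*

*(a) With $\Lambda=\max\{1,\gamma\operatorname{diam}(\operatorname{supp}\nu)\}$,*

$$
\mathbb E\|\Delta_R\|_\infty\le C\left(\frac{\Lambda^2\log^5(2RD)}R\right)^{1/4}.
$$

*(b) If $\nu$ is uniform on a cube of any size, then for every $\gamma$,*

$$
\mathbb E\|\Delta_R\|_\infty\le C\left(\frac{D^{2/d}\log^7(2RD)}R\right)^{1/4}.
$$

*In case (b), if $D\le2^d$, the error is at most $\epsilon$ on all pairs of documents with probability at least $1-\delta$ whenever*

$$
R\ge C\left(\frac1{\epsilon^4}\log^7\frac{2D}\epsilon+\frac1{\epsilon^2}\log\frac1\delta\right).
$$

### 3.4 A Lower Bound

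For general $p$, the power of $K$ in Theorem 1 cannot be lowered. In Appendix C we construct random documents whose distances to an input decode the bits of an error-correcting code.

**Theorem 3.** *Let $\psi(K)=\exp(C\sqrt{\log K\log\log K})$ and $\gamma=1$. For every sufficiently large $K$, there are a dimension $d$ and a distribution $p$ on $\mathcal X_K$ such that, for every $R$,*

$$
P\left\{\|\Delta_R\|_K\ge\frac1{\psi(K)}\min\left\{1,\sqrt{K/R}\right\}\right\}\ge\frac34.
$$

*The construction uses only unit word vectors and frequency weights. In particular, for $\epsilon<1/\psi(K)$, achieving error $\epsilon$ with probability $1/2$ requires $R\ge K/(\psi(K)^2\epsilon^2)$.*

## 4 Comparison with the Previous Bound

Table 1 lists the guarantees at constant failure probability.

| Result | Random documents | Inputs | Sufficient order of $R$ |
|---|---|---|---|
| Wu et al. (2018b) | arbitrary | length $\le L$, unit ball | $dL\,\epsilon^{-2}\log(\gamma/\epsilon)$ |
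| Proposition 1 | arbitrary | length $\le L$ | $dL\,\epsilon^{-2}$ |
| Theorem 1 | arbitrary | $\le L$ words, any weights | $L\,\epsilon^{-2}\log^6(2L/\epsilon)$ |
| Theorem 1 | $\le D$ words | arbitrary | $D\,\epsilon^{-2}\log^6(2D/\epsilon)$ |
| Theorem 2 | cube, $D\le2^d$ | arbitrary | $\epsilon^{-4}\log^7(2D/\epsilon)$ |

*Table 1: Number of features sufficient for uniform error $\epsilon$.*

**Effects of $L$, $d$ and $\gamma$.** The experiments of Wu et al. (2018b) use $d=300$ and $D\le21$. For such bounded $D$, Theorem 1 gives $R=\tilde O(\epsilon^{-2})$ with no dependence on the corpus or the bandwidth. This is a comparison of growth rates, and we have not optimized constants.

**Effects of $D$.** Theorems 2 and 3 separate independent words from dependent ones. At $\gamma=1$, in the unit ball and at a suitable accuracy $D^{-o(1)}$, the former need only $D^{o(1)}$ features, while the latter can need $D^{1-o(1)}$.

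## 5 Related Work

Two lines of work are closest to ours. The first concerns uniform convergence of random features. Rahimi and Recht (2007) used a net of the input space, and Wu et al. (2018a,b) extended this argument to distance-based kernels. Sriperumbudur and Szabó (2015) sharpened the Fourier case by an entropy integral, which is also how Proposition 1 removes its logarithm.

The second concerns sampling for transport costs. Izzo et al. (2021) studied dimension reduction and coresets for Wasserstein barycenters. Braverman et al. (2022) gave barycenter coresets of size $\tilde O(d\ell/\epsilon^2)$ when all measures have $\ell$ atoms. They also gave the capacitated clustering coresets that we use in Lemma 1(b). Prabhu et al. (2026) improved the latter by working with differences of dual potentials at a point and its anchor, and such differences are central to our proof too. Portales et al. (2025) proved dimension-dependent uniform bounds for sampling the atoms of fixed measures. These uniform bounds restrict the support of the query measure, which Lemma 1(a) does not.

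Several of our tools come from elsewhere. Describing a vector relative to its nearest data point comes from terminal embeddings (Mahabadi et al., 2018; Narayanan and Nelson, 2019). Obtaining covers from mistake bounds follows Zhang (2002); see also Hardt and Rothblum (2010). Running exponential weights at each level of a chain follows Cesa-Bianchi and Lugosi (1999). Briët et al. (2017) connected failures of uniform convergence with locally decodable codes. Our lower bound realizes this connection in WMD, using Reed–Muller codes and the classical reduction from reachability to bipartite matching.

## 6 Conclusion

The number of features that WME needs can be bounded in terms of its random documents alone, for every word dimension, input length and bandwidth. For general distributions and small $\epsilon$, our upper and lower bounds agree up to factors $K^{o(1)}$ and $\operatorname{polylog}(1/\epsilon)$. For independent words, it remains open whether $\epsilon^{-4}$ can be replaced by $\epsilon^{-2}$ while keeping the polylogarithmic dependence on $D$.

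## Appendix A: Proof of Lemma 1, Theorem 1 and Proposition 1

By rescaling the words, we assume $\gamma=1$ throughout this appendix.

In A.1–A.3, $\Omega$ is a finite set of documents, and $U\subset\mathbb R^d$ is a finite set containing all their words. Let $M\ge\max\{2,|U|\}$ and $\eta=1/(200M)$. We write $\mathcal N(T,\rho)$ for the least number of closed sup-norm balls of radius $\rho$ that cover $T$.

### A.1 A finite family of potentials

**Lemma 2.** *Let $\omega\in\Omega$ have support $S$. There is a family $F_\omega$ of at most $(3M/\eta)^{|S|}$ functions of the form*

$$
f(v)=\min_{w\in S}\{a(w)+|v-w|\},\qquad a\text{ being }(1-\eta)\text{-Lipschitz on }S, \tag{3}
$$

*such that every document $x$ satisfies*

$$
(1-3\eta)W(x,\omega)\le\max_{f\in F_\omega}\int f\,d(x-\omega)\le W(x,\omega).
$$

*Proof.* Fix a rooted minimum spanning tree of $S$. Admit every $(1-\eta)$-Lipschitz $a$ that vanishes at the root and whose increment along each tree edge $ww'$ is an integer multiple of $\eta|w-w'|/|S|$. Each increment has at most $3M/\eta$ possible values, which gives the size bound. Each $f$ is 1-Lipschitz and equals $a$ on $S$. The upper inequality follows from (2).

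Given $x$, choose a 1-Lipschitz $g$ that vanishes at the root and has $\int g\,d(x-\omega)=W(x,\omega)$. Round the edge increments of $(1-2\eta)g$ to obtain $a$. Every edge on the tree path between $w$ and $w'$ has length at most $|w-w'|$, by minimality of the tree. Hence $a-(1-2\eta)g$ is $\eta$-Lipschitz on $S$, and $a$ is admitted.

For $w,w'\in S$ and any $v$, use $g(w')\ge g(v)-|v-w'|$ and $|w-w'|\le|v-w|+|v-w'|$ to get

$$
\begin{aligned}
a(w')+|v-w'|-a(w)&\ge(1-2\eta)(g(w')-g(w))-\eta|w-w'|+|v-w'|\\
&\ge(1-2\eta)(g(v)-g(w))-\eta|v-w|.
\end{aligned}
$$

The minimum of the left side over $w'$ is $f(v)-f(w)$. Integrating over an optimal coupling of $\omega$ and $x$ gives the lower inequality. ∎

### A.2 Moving one word

Let $F$ be the disjoint union of the families $F_\omega$. A *move* is a pair $(u,v)$ with $u\in U$, $v\in\mathbb R^d$ and $t:=|v-u|>0$. Call it *regular* if some $w\in U$ satisfies $\eta t<|w-u|<4t/\eta$. Define $m_{u,v}\in[-1,1]^F$ by

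$$
m_{u,v}(f)=\begin{cases}(f(v)-f(u))/t&\text{if the move is regular},\\1&\text{otherwise.}\end{cases}
$$

Let $T$ be the set of all these vectors.

**Lemma 3.** *(i) For every move and every $f\in F_\omega$,*

$$
0\le t\,m_{u,v}(f)-(f(v)-f(u))\le4\eta\big(t+\operatorname{dist}(v,\operatorname{supp}\omega)\big).
$$

*(ii) For $4\eta\le\rho\le1$, we have $\log\mathcal N(T,\rho)\le C\rho^{-2}\log M$.*

*Proof of (i).* The lower bound holds because $f$ is 1-Lipschitz. For the upper bound we may assume that the move is not regular. Each word $w$ of $S=\operatorname{supp}\omega$ is then either *near*, with $|w-u|\le\eta t$, or *far*, with $|w-u|\ge4t/\eta$.

If all words are far, then $\operatorname{dist}(v,S)\ge3t/\eta$, and the trivial bound $2t$ suffices.

Otherwise fix a near word $w$, so that $f(u)\le a(w)+\eta t$. Every near $w'$ satisfies $a(w')+|v-w'|\ge a(w)+(1-3\eta)t$. Every far $w'$ satisfies

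$$
a(w')+|v-w'|\ge a(w)+\eta|w-w'|-|v-w|\ge a(w)+(4-\eta^2)t-(1+\eta)t\ge a(w)+t.
$$

Thus $f(v)-f(u)\ge(1-4\eta)t$, as required.

*Proof of (ii).* All irregular moves give the same vector. We encode a regular move with witness $w$ as follows.

*Lengths.* Let $u^*$ be a point of $U$ nearest to $v$. Write $v=u^*+se$ with $|e|=1$ and $0\le s\le t$. Put $h=\eta^2|w-u|/4$, so that $h<\eta t$ and $t<4h/\eta^3$. Round $t$ up to a multiple $t'$ of $h$, and round $s$ down to a multiple $s'$ of $h$. The tuple $(u,w,u^*,t',s')$ has at most $M^3(5/\eta^3)^2$ values.

*Direction.* Put $\theta=\rho/8$, and let $Y$ consist of the unit vectors $\pm(y-u^*)/|y-u^*|$ for $y\in U\setminus\{u^*\}$. Start from $e'=0$. While some $b\in Y$ has $\langle e-e',b\rangle>\theta$, add $\theta b$ to $e'$. Each step decreases $|e-e'|^2$ by more than $\theta^2$, so there are at most $\theta^{-2}$ steps. Given $u^*$, the final $e'$ therefore has at most $(2M+1)^{1/\theta^2}$ values. It satisfies

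$$
|\langle e-e',y-u^*\rangle|\le\theta|y-u^*|\qquad(y\in U).
$$

*Decoding.* Let $v'=u^*+s'e$. Then $|v-v'|\le\eta t$, and $u^*$ is also a point of $U$ nearest to $v'$. Hence $|y-u^*|\le2|v'-y|$ for all $y\in U$. The code determines the numbers

$$
\hat d(y)=\sqrt{\max\{0,\ s'^2+|y-u^*|^2-2s'\langle e',y-u^*\rangle\}}.
$$

They satisfy

$$
\big|\hat d(y)^2-|v'-y|^2\big|\le2s'\theta|y-u^*|\le4\theta t|v'-y|.
$$

It follows that $|\hat d(y)-|v'-y||\le4\theta t$, and so $|\hat d(y)-|v-y||\le(4\theta+\eta)t$.

For $f$ as in (3), put $\hat f=\min_{y\in S}\{a(y)+\hat d(y)\}$. Since $t\le t'\le(1+\eta)t$,

$$
\left|\frac{\hat f-f(u)}{t'}-m_{u,v}(f)\right|\le4\theta+2\eta\le\rho .
$$

So the code determines $m_{u,v}$ to within $\rho$. The logarithm of the number of codes is at most $C\rho^{-2}\log M$. ∎

### A.3 Mixtures of moves

**Lemma 4.** *Let $T\subset[-1,1]^F$, $0<\rho\le1$ and $A\ge1$. Suppose that $\log\mathcal N(T,\rho')\le A/\rho'^2$ for all $\rho'\in[\rho/4,1]$. With $J=\lceil\log_2(2/\rho)\rceil$,*

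$$
\log\mathcal N(\operatorname{conv}T,\rho)\le144AJ^2\rho^{-2}\log(2|F|+1).
$$

*Proof.* For $1\le j\le J$, let $P_j$ send each point of $T$ to a nearest center of a minimal $2^{-j}$-cover, and let $P_0=0$. The set $B_j=\{P_jm-P_{j-1}m:m\in T\}$ has $\log|B_j|\le2A4^j$, and its elements have sup-norm at most $3\cdot2^{-j}$. By telescoping, each $z\in\operatorname{conv}T$ is within $\rho/2$ of a vector $z^*=\sum_jz_j$ with $z_j\in\operatorname{conv}B_j$.

We describe $z^*$ by a short sequence $\ell_1,\ell_2,\dots$ of signed coordinate maps $b\mapsto\pm b(f)$. Put $\lambda_j=4^j\rho/(18J)$. At step $s$, let $\hat z_{j,s}$ be the average of $b\in B_j$ with weights proportional to $\exp(\lambda_j\sum_{i<s}\ell_i(b))$, and let $\hat z_s=\sum_j\hat z_{j,s}$. Stop if $\hat z_s$ is within $\rho/2$ of $z^*$. Otherwise choose $\ell_s$ with $\ell_s(z^*-\hat z_s)>\rho/2$.

Suppose that $n$ maps have been chosen. Applying Hoeffding's lemma at each step gives

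$$
\lambda_j\sum_{s\le n}\ell_s(z_j)\le\log\sum_{b\in B_j}e^{\lambda_j\sum_{s\le n}\ell_s(b)}\le2A4^j+\lambda_j\sum_{s\le n}\ell_s(\hat z_{j,s})+\tfrac92n\lambda_j^24^{-j}.
$$

Dividing by $\lambda_j$ and summing over $j$ yields $n\rho/2\le36AJ^2/\rho+n\rho/4$. Thus $n\le144AJ^2/\rho^2$.

The final $\hat z_s$ is within $\rho$ of $z$ and is determined by the sequence of maps. Counting these sequences proves the lemma. ∎

### A.4 Proof of Lemma 1

**Reduction for part (b).** We use the following coreset theorem (Braverman et al., 2022; see also Prabhu et al., 2026, Theorem 1.2 and Definition 2.2). If $\omega$ is uniform on a finite subset of $\mathbb R^d$ and $0<\kappa<1/2$, then some document $\omega'$ with at most $(2L/\kappa)^C$ words satisfies

$$
|W(x,\omega')-W(x,\omega)|\le\kappa W(x,\omega)\qquad\text{for all }x\in\mathcal X_L. \tag{4}
$$

This extends to arbitrary weights. First, $\mu=\min_{x\in\mathcal X_L}W(x,\omega)$ is attained, by projecting onto the convex hull of $\operatorname{supp}\omega$ and using compactness. If $\mu=0$, then $\omega\in\mathcal X_L$, and we keep it. Otherwise, approximate $\omega$ to within $\kappa\mu/3$ by a uniform measure on a finite set, and apply the theorem with $\kappa/3$.

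Under (4), a feature changes by at most $\sup_{w\ge0}\kappa we^{-(1-\kappa)w}\le\kappa$. Take $\kappa=\epsilon/4$ and replace every $\omega\in\Omega$ by $\omega'$. It now suffices to find a cover at accuracy $\epsilon/2$.

We may therefore assume in (b) that $\Omega$ uses at most $N^C$ words, provided that we treat all $\epsilon\ge1/(2N)$. We do so below.

**Anchors.** In case (a), put $c_\omega=\omega$. In case (b), let $c_\omega$ minimize $W(\cdot,\omega)$ over $\mathcal X_L$. In both cases, every input $x$ satisfies $W(x,c_\omega)\le2W(x,\omega)$.

Let $U$ consist of the words of all $\omega$ and all $c_\omega$. We can take $M=N$ in (a), and $N\le M\le N^C$ in (b). Put $\rho=\epsilon/3$, and note that $\eta\le\min\{\rho/16,1/400\}$.

For an input $x$, let $c$ be a nearest anchor and $r=W(x,c)$. Then

$$
r\le2W(x,\omega)\qquad\text{for all }\omega\in\Omega. \tag{5}
$$

We partition the inputs into classes on which every feature varies by at most $\epsilon$. One representative from each class then forms a cover.

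Inputs with $r>2\log(1/\epsilon)$ form one class, since all their features are below $\epsilon$. The other inputs with $r\le\epsilon/2$ form one class per anchor. It remains to treat $\epsilon/2<r\le2\log(1/\epsilon)$.

**Representation of an input.** Choose an optimal coupling $\pi$ of $c$ and $x$ that is a vertex of the transportation polytope. Define

$$
z=\frac1r\sum_{u\ne v}\pi(u,v)|u-v|\,m_{u,v}\in\operatorname{conv}T,\qquad V_\omega(x)=\max_{f\in F_\omega}\left\{\int f\,d(c-\omega)+r\,z(f)\right\}.
$$

We have $\int\operatorname{dist}(v,\operatorname{supp}\omega)\,dx(v)\le W(x,\omega)$. Together with Lemma 3(i) and (5), this gives

$$
0\le r\,z(f)-\int f\,d(x-c)\le12\eta W(x,\omega)\qquad(f\in F_\omega).
$$

By Lemma 2,

$$
|V_\omega(x)-W(x,\omega)|\le12\eta W(x,\omega). \tag{6}
$$

**Covering the vectors $z$.** In case (a), $\log(2|F|+1)\le CD\log N$. Lemmas 3(ii) and 4 give a $\rho$-cover of logarithmic size at most $CD\epsilon^{-2}\log^4N$.

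In case (b), the vertex $\pi$ has fewer than $2L$ nonzero entries, so $z$ is a convex combination of at most $2L$ elements of $T$. Replace each element by a center of a $\rho/2$-cover of $T$, clipped to $[-1,1]^F$. Round each coefficient down to a multiple of $\rho/(4L)$. This gives a $\rho$-cover of logarithmic size at most $CL\epsilon^{-2}\log N$.

**The classes.** Group the remaining inputs by their anchor, by an interval of length $\rho\epsilon/2$ containing $r$, and by a ball of the cover containing $z$. There are at most $|\Omega|$ anchors and $C\epsilon^{-3}$ intervals, so the number of classes is as claimed.

Let $x,x'$ lie in one class, with data $(r,z)$ and $(r',z')$. In every coordinate,

$$
|r\,z(f)-r'z'(f)|\le|r-r'|+2\rho\min\{r,r'\}\le3\rho\min\{r,r'\}.
$$

Fix $\omega$ and suppose that $w:=W(x,\omega)\le w':=W(x',\omega)$. By (5) and (6),

$$
(1-12\eta)w'\le V_\omega(x')\le V_\omega(x)+6\rho w\le(1+12\eta+6\rho)w.
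$$

Hence $w'-w\le8\rho w$, and so $0\le e^{-w}-e^{-w'}\le8\rho we^{-w}\le3\rho=\epsilon$. ∎

### A.5 Proof of Theorem 1

Given the sample, let $H\subset[0,1]^R$ consist of the vectors $(\phi_{\omega_i}(x)\phi_{\omega_i}(y))_{i\le R}$ with $x,y\in\mathcal X_L$. For independent uniform signs $\sigma_i$, put

$$
\operatorname{Rad}(H)=\mathbb E_\sigma\sup_{h\in H}\Big|\frac1R\sum_i\sigma_ih_i\Big|.
$$

We use symmetrization, Dudley's bound and the bounded differences inequality (Boucheron et al., 2013; Srebro et al., 2010). For $\alpha\in[0,1]$, they give

$$
\mathbb E\|\Delta_R\|_L\le2\,\mathbb E\operatorname{Rad}(H),\qquad\operatorname{Rad}(H)\le C\alpha+\frac C{\sqrt R}\int_\alpha^1\sqrt{\log(2\mathcal N_2(H,\epsilon))}\,d\epsilon, \tag{7}
$$

$$
P\{\|\Delta_R\|_L>\mathbb E\|\Delta_R\|_L+t\}\le e^{-2Rt^2}. \tag{8}
$$

Here $\mathcal N_2$ is the covering number in the norm $(R^{-1}\sum_ih_i^2)^{1/2}$.

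Apply Lemma 1 to the sample with $N=2RK$, using (a) if $K=D$ and (b) otherwise. Pairs from a cover at accuracy $\epsilon/2$ give an $\epsilon$-cover of $H$. Therefore $\log\mathcal N_2(H,\epsilon)\le CK\epsilon^{-2}\log^4(2RK)$ for $\epsilon\ge1/R$. Taking $\alpha=1/R$ gives

$$
\operatorname{Rad}(H)\le C\sqrt{K/R}\,\log^3(2RK). \tag{9}
$$

If $R\ge K$, then $\log(2RK)\le2\log(2R)$, and (7)–(9) prove the tail bound. If $R<K$, it follows from $\|\Delta_R\|_L\le1$. Setting $t=\epsilon/2$ and solving for $R$ gives the second statement. ∎

### A.6 Proof of Proposition 1

Fix the sample, a length $\ell\le L$ and $\epsilon\in(0,1]$. Put $r=\log(2/\epsilon)$ and $A(x)=\{i:W(x,\omega_i)\le r\}$. If $|A(x)|\le\epsilon^2R/4$, the feature vector of $x$ is within $\epsilon$ of zero in the norm used in (7).

Among the other documents of length $\ell$, choose a maximal family whose sets $A(x)$ are pairwise disjoint. It has at most $4/\epsilon^2$ members, and each of those documents is within distance $2r$ of a member.

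By Birkhoff's theorem, such a document lies, after reordering its words, in the ball of radius $2r$ about that member in the norm $\ell^{-1}\sum_j|v_j|$ on $\mathbb R^{d\ell}$. This ball has an $\epsilon$-net of size at most $(1+4r/\epsilon)^{d\ell}$, and the features are 1-Lipschitz in this norm.

Summing over $\ell$ and passing to products gives $\log\mathcal N_2(H,\epsilon)\le CdL\log(2/\epsilon)$ for the restricted class. Now apply (7) with $\alpha=0$, and then (8), both to that class. ∎

## Appendix B: Proof of Theorem 2

### B.1 Proof of part (a)

Write $h_{x,y}(\omega)=\phi_\omega(x)\phi_\omega(y)$. This function is $2\gamma$-Lipschitz with respect to $W$. Let $n_i$ be the length of $\omega_i$, and let $k_n$ be the kernel conditioned on length $n$. Then

$$
\Delta_R(x,y)=\frac1R\sum_i\big(h_{x,y}(\omega_i)-k_{n_i}(x,y)\big)+\Big(\frac1R\sum_ik_{n_i}(x,y)-k(x,y)\Big). \tag{10}
$$

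**Randomness of the lengths.** Appending a word to a document of length $n$ moves mass at most $1/(n+1)$. Hence $|k_{n+1}-k_n|\le2\Lambda/(n+1)$ everywhere.

Let $G$ and $\hat G$ be the true and empirical distribution functions of the length. By summation by parts, the second term of (10) equals $\sum_{n<D}(\hat G(n)-G(n))(k_n-k_{n+1})$. Since $\mathbb E|\hat G(n)-G(n)|\le1/(2\sqrt R)$, its expected supremum is at most $\Lambda\log D/\sqrt R$.

**Randomness of the words.** Condition on the lengths. For $m=1,2,4,\dots$, let $I_m=\{i:m\le n_i<2m\}$, and fix a nonempty group $I_m$.

For $i\in I_m$ and $j\le n_i$, draw independent words $u_{ij}^+,u_{ij}^-\sim\nu$ and independent uniform signs $\sigma_{ij}$. Let $\omega_i(\sigma)$ be the document with words $u_{ij}^{\sigma_{ij}}$, $j\le n_i$. The families $(\omega_i(\sigma))_i$ and $(\omega_i(-\sigma))_i$ are independent copies of $(\omega_i)_{i\in I_m}$. By Jensen's inequality,

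$$
\mathbb E\sup_{x,y}\Big|\sum_{i\in I_m}\big(h_{x,y}(\omega_i)-k_{n_i}(x,y)\big)\Big|\le\mathbb E\sup_{x,y}|S_{x,y}(\sigma)|,
$$

where

$$
S_{x,y}(\sigma)=\sum_{i\in I_m}\big(h_{x,y}(\omega_i(\sigma))-h_{x,y}(\omega_i(-\sigma))\big).
$$

Now condition on the words. The function $S_{x,y}$ is odd, so it has mean zero. It depends on at most $2m|I_m|$ signs, and flipping one sign changes it by at most $4\Lambda/m$. By bounded differences, it is subgaussian with variance proxy $8\Lambda^2|I_m|/m$.

Let $\Omega$ consist of the documents $\omega_i(\sigma)$ for all $i\in I_m$ and all $\sigma$, and put $N=2RD$. Then $\Omega\subset\mathcal X_{2m}$, it uses at most $N$ words, and $|\Omega|\le R\,2^{2m}\le N^{2m}$. For $\epsilon\in[1/N,1]$, Lemma 1(a) gives a cover $\mathcal E$ that does not depend on $\sigma$, with $\log|\mathcal E|\le Cm\epsilon^{-2}\log^4N$.

Replacing $x,y$ by their representatives changes $S_{x,y}$ by at most $4\epsilon|I_m|$. The subgaussian maximal inequality over $\mathcal E^2$ gives

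$$
\mathbb E_\sigma\sup_{x,y}|S_{x,y}|\le4\epsilon|I_m|+\frac{C\Lambda\sqrt{|I_m|}\,\log^2N}\epsilon.
$$

The factor $m$ has cancelled. There are at most $\log_2(2D)$ groups. Summing over them by Cauchy–Schwarz, and adding the contribution of the lengths, we obtain

$$
\mathbb E\|\Delta_R\|_\infty\le4\epsilon+\frac{C\Lambda\log^{5/2}N}{\epsilon\sqrt R}.
$$

Choose $\epsilon=(\Lambda^2\log^5N/R)^{1/4}$, which is at least $1/N$. If this exceeds 1, the claim is trivial. ∎

### B.2 Proof of part (b)

Rescale so that the cube has side 1. If $\gamma\sqrt d\le600D^{1/d}\log(2R)$, the claim follows from part (a). Assume the opposite inequality, and put $\kappa=D^{-1/d}/150$.

A ball of radius $\kappa\sqrt d$ has volume at most $(2\pi e\kappa^2)^{d/2}\le(5\kappa)^d$. So a random word lies within $\kappa\sqrt d$ of the support of a fixed document in $\mathcal X_D$ with probability at most $D(5\kappa)^d\le1/30$.

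For a random document of length $n$, the probability that at least half of its words do so is at most $2^n30^{-n/2}\le e^{-n}$. Outside this event, its distance from the fixed document is at least $\kappa\sqrt d/2$.

Call a sampled document *long* if $n_i>3\log(2R)$. With probability at least $1-1/R$, all pairs of long documents are at distance at least $\kappa\sqrt d/2$. Every input is then at distance at least $\kappa\sqrt d/4$ from all but at most one of them, and the corresponding features are at most $1/(2R)$. The long documents thus contribute at most $3/R$ to $\mathbb E\operatorname{Rad}(H)$.

The other documents have at most $3\log(2R)$ words. By the argument for (9), with the long coordinates set to zero, they contribute at most $C\log^{7/2}(2R)/\sqrt R\le CR^{-1/4}$. Now (7) proves (b). The bound on $R$ follows from (8), since $D^{2/d}\le4$ when $D\le2^d$. ∎

## Appendix C: Proof of Theorem 3

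**The code.** Put

$$
\lambda=\log_2(K/2),\qquad Q=2^{\lceil\sqrt{\lambda\log\lambda}\rceil},\qquad m=\lfloor\lambda/\log_2Q\rfloor,\qquad n=Q^m.
$$

For large $K$, we have $2\le m\le Q$ and $K/Q\le2n\le K$. Choose $B\subset\mathbb F_Q$ with $|B|=\lfloor Q/m\rfloor$, and let $I=B^m$. Then $|I|\ge n/(2m)^m$. Both $Q$ and $K/|I|$ are therefore at most $\exp(C\sqrt{\log K\log\log K})$.

Every function $I\to\{0,1\}$ extends to a function $z:\mathbb F_Q^m\to\mathbb F_2$ whose sum over every affine line is zero. To see this, interpolate it by a polynomial of degree less than $|B|$ in each variable. The total degree is at most $Q-2$. The polynomial sums to zero over each line, because $\sum_{t\in\mathbb F_Q}t^j=0$ for $0\le j\le Q-2$. Compose it with an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that fixes 1. We call the resulting functions $z$ *codewords*.

**The documents.** Take orthonormal vectors $e_0$ and $e_{b,s,c}$, for $b\in\mathbb F_Q^m$ and $s,c\in\mathbb F_2$. For a codeword $z$, let $x_z$ be uniform on the $2n$ words $e_{b,s,z(b)}$. We refer to these words by their labels $(b,s)$.

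Fix $a\in I$ and put $q=Q-1$. The lines through $a$ partition the other points into $(n-1)/q$ blocks of size $q$. For each block $b_1,\dots,b_q$, create *slots* $(j,s)$, for $j\le q$ and $s\in\mathbb F_2$, with sets

$$
A_{j,s}=\{e_{b_j,s+c,c}:c\in\mathbb F_2\}\cup\{e_{b_{j+1},s,c}:c\in\mathbb F_2\}.
$$

The second part is omitted when $j=q$. Then make two deletions: remove $e_{b_1,1,0}$ and $e_{b_1,1,1}$ from all these sets, and make $A_{q,1}$ empty.

After treating all blocks, add two more slots with empty sets, so that there are $2n$ slots. To a slot with set $A$, assign the unit vector

$$
\tfrac12\sum_{e\in A}e+\sqrt{1-|A|/4}\;e_0.
$$

Let $\omega_a$ give weight $1/(2n)$ to the vector of each slot. Let $p$ be the law of $\omega_a$ for $a$ uniform on $I$.

**The distances.** A word of $x_z$ is at distance 1 from a slot if it belongs to the slot's set, and at distance $\sqrt2$ otherwise. By Birkhoff's theorem,

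$$
W(x_z,\omega_a)=\sqrt2-(\sqrt2-1)\frac\mu{2n},
$$

where $\mu$ is the maximum size of a matching in the graph of pairs at distance 1.

Consider one block before the deletions. The word $(b_j,s)$ is adjacent to the slot $(j,s+z(b_j))$ and, if $j>1$, to the slot $(j-1,s)$. So the graph consists of two paths with $2q$ vertices each. Since $\sum_jz(b_j)=z(a)$, the path starting at the word $(b_1,s)$ ends at the slot $(q,s+z(a))$.

The deletions isolate the word $(b_1,1)$ and the slot $(q,1)$. If $z(a)=0$, the remaining paths have $2q$ and $2q-2$ vertices. If $z(a)=1$, both have $2q-1$ vertices. The block therefore contributes $2q-1-z(a)$ to $\mu$. Hence

$$
W(x_z,\omega_a)=w_0+\alpha z(a),\qquad\alpha=\frac{(\sqrt2-1)(n-1)}{2nq}\ge\frac1{5Q},
$$

where $w_0$ depends on neither $z$ nor $a$, and $w_0+\alpha\le\sqrt2$.

**The error.** Let $N_a$ be the number of times $a$ is drawn. Then

$$
\Delta_R(x_z,x_z)=-\beta\sum_{a\in I}z(a)\Big(\frac{N_a}R-\frac1{|I|}\Big),\qquad\beta=e^{-2w_0}-e^{-2(w_0+\alpha)}\ge\frac1{50Q}.
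$$

The values of $z$ on $I$ are arbitrary, so

$$
\|\Delta_R\|_K\ge\beta\tau,\qquad\tau:=\frac12\sum_{a\in I}\Big|\frac{N_a}R-\frac1{|I|}\Big|.
$$

If $R\le|I|/2$, at least half of $I$ is never drawn, and $\tau\ge1/2$.

Otherwise $X=N_a-R/|I|$ has variance $v\ge R/(2|I|)\ge1/4$, and $\mathbb EX^4\le v+3v^2\le7v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/7}$, and thus $\mathbb E\tau\ge\frac18\sqrt{|I|/R}$. Changing one draw changes $\tau$ by at most $1/R$. By bounded differences, $\tau\ge\frac1{16}\sqrt{|I|/R}$ with probability at least $1-e^{-|I|/128}\ge3/4$.

In both cases, with probability at least $3/4$,

$$
\|\Delta_R\|_K\ge\frac1{800Q}\min\left\{1,\sqrt{|I|/R}\right\}.
$$

The bounds on $Q$ and $K/|I|$ complete the proof. ∎
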